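# Odd Holes, Odd Antiholes and the Directed Steiner Tree Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The directed cut linear program (LP) is the standard relaxation of the directed Steiner tree problem. Abdi, Feldmann, Guenin, Könemann and Sanità asked which instances make it integral, and they derived four sufficient conditions from Lehman's theorem. We give necessary and sufficient conditions for two classes of instances. In both classes the terminal set is fixed and directed cycles are allowed.

The first class consists of the *hub-free* instances, a restriction on where paths of Steiner vertices may merge. It contains spanning arborescences, facility location, group Steiner trees on trees, and all quasi-bipartite instances once Steiner vertices have variables of their own. In this class the LP is integral if and only if there is no *odd hole*, that is, no odd cycle of two-arc cuts in a subdigraph. The second class consists of all instances with three terminals, counting the root. There the LP is integral if and only if there is no *odd antihole*, the dual configuration. We also prove that deciding integrality is coNP-complete, already with a single Steiner vertex.

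## 1 Introduction

An instance of the *directed Steiner tree* problem consists of a digraph $D=(V,A)$, a set $R\subseteq V$ of *terminals*, and a *root* $r\in R$. The other vertices are *Steiner vertices*. All paths are directed and simple. We assume that $D$ has no loops, that no arc enters $r$, and that every vertex can be reached from $r$.

A set $X\subseteq A$ *connects* if it contains a path from $r$ to every terminal. A *Steiner tree* is a minimal set that connects, and a *Steiner cut* is a minimal set whose complement does not connect. The directed cut LP minimizes a non-negative weight function over

$$Q:=\{x\in\mathbb R^A_+ : x(C)\ge 1 \text{ for every Steiner cut } C\}.$$

Abdi et al. [1], who orient arcs in the opposite direction, asked when $Q$ is integral. They showed by a single method that $Q$ is integral if $|R|=2$, if $R=V$, if $D$ is series-parallel, or if $D$ is acyclic with at most two Steiner vertices. They also showed that $Q$ can be fractional with three terminals, or with one Steiner vertex. We characterize integrality on two classes that include these borderline cases when the single Steiner vertex has in-degree one.

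There are two natural obstructions. Each has distinct arcs $a_1,\dots,a_n$, where $n\ge3$ is odd and indices are taken modulo $n$.

- An *odd hole* is a set $H\subseteq A$ containing these arcs such that, for every $i$, the set $H-a_i$ connects and $H-a_i-a_{i+1}$ does not.
- An *odd antihole* is a set $H\subseteq A$ avoiding these arcs such that, for every $i$, the set $H+a_i+a_{i+1}$ connects and $H+a_i$ does not.

A Steiner vertex $v$ *leads to* a terminal $s$ if some path from $v$ to $s$ contains no other terminal. We call $v$ *shared* if it leads to at least two terminals. We call $v$ *branched* if it can be reached from a Steiner vertex of out-degree at least two by a path of Steiner vertices, possibly of length zero. A *hub* is a shared, branched Steiner vertex of in-degree at least two.

**Theorem 1.** *For an instance without hubs, the following are equivalent:*

*(i) $Q$ is integral,*

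*(ii) every extreme point of $Q$ with entries in $\{0,\frac12,1\}$ is integral,*

*(iii) there is no odd hole.*

There are no hubs when $|R|=2$, or when every Steiner vertex has in-degree one. The latter case covers spanning arborescences, set cover, facility location and group Steiner trees on trees, with arbitrary additional arcs between terminals.

Theorem 1 also settles the *quasi-bipartite* instances, those with no arc between Steiner vertices, for the LP that has variables on both arcs and Steiner vertices. That LP is obtained by replacing each Steiner vertex $z$ with an arc $z^-z^+$, where $z^-$ receives the arcs entering $z$ and $z^+$ the arcs leaving it. The resulting instance has no hubs.

With three terminals we need no restriction on the digraph, and the obstruction is the dual one.

**Theorem 2.** *If $|R|=3$, then $Q$ is integral if and only if there is no odd antihole.*

Abdi et al. expected a general characterization to be out of reach. Their evidence concerned *marked* digraphs, in which some arcs are forced to have weight zero. Our last result gives such evidence for ordinary instances.

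**Theorem 3.** *Deciding whether $Q$ is integral is coNP-complete for instances whose only Steiner vertex has in-degree one.*

Theorem 1 is best possible in the following sense. In §5 we give a quasi-bipartite instance with a single hub that has no odd hole, although $Q$ is not integral. We do not characterize the instances that have both a hub and more than three terminals.

### 1.1 Related work and outline

The closest earlier work is [1]. We take from it the marked digraphs of §3, the uncrossing in Lemma 8 and the argument in Lemma 9. The cases $R=V$ and series-parallel $D$ go back to Edmonds [11] and to Goemans [16] and his predecessors.

Odd cycles govern integrality in several special cases, notably Berge's balanced matrices [6] and the facility location polytopes of Baïou and Barahona [4]. Chopra and Rao [8] derived Steiner tree inequalities from odd wheels, and Fischetti [13] found facets with arbitrarily large coefficients. Ball, Liu and Pulleyblank [5] studied the polyhedra for a root and two further terminals. For quasi-bipartite instances the integrality gap is at most logarithmic [15].

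In the language of clutters, our obstructions correspond to the extended odd holes and their blockers studied by Abdi and Lee [3]. Abdi, Fukasawa and Sanità [2] studied the splitting of clutter elements and related it to Steiner trees. Ding, Feng and Zang [10] proved that testing idealness of an explicitly given clutter is coNP-complete. This yields hardness for marked digraphs, but not Theorem 3.

The main new step is an exchange argument. We choose a minimally non-ideal minor whose arcs of positive weight lie as close to the terminals as possible. Moving the weight of one such arc further on then gives an ideal clutter, and Lehman's theorem determines how the fractional point decomposes in it.

In §2 we recall Lehman's theorem. In §3 we restate Theorems 1 and 2 in terms of its parameters, and §4 proves the restatement. In §5 we prove Theorem 3 and give the example with one hub.

## 2 Lehman's theorem and consequences

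We use the standard terminology of clutters, as in [1]. A *cover* of a clutter $\mathcal C$ is a set meeting every member. The clutter is *ideal* if $\{x\ge 0: x(C)\ge1\ \forall C\in\mathcal C\}$ is integral. In that case every point of this polyhedron dominates a convex combination of minimal covers. We will often use the following test.

**(W)** If all members have size at least $c$, all covers have size at least $t$, and there are fewer than $ct$ elements, then the clutter is non-ideal.

Indeed, the point $\frac1c\mathbf 1$ is feasible and its entries sum to less than $t$.

A clutter is *minimally non-ideal (mni)* if it is non-ideal and all its proper minors are ideal. The clutter $\Delta_k$ has members $\{e_1,\dots,e_k\}$ and $\{e_0,e_i\}$ for $i\in[k]$. These sets are also its minimal covers.

**Theorem 4** (Lehman [17], Bridges and Ryser [7]; see also [19]). *Let $\mathcal C$ be an mni clutter on $m$ elements, different from $\Delta_k$ for all $k\ge3$. Let $c$ and $t$ be the smallest sizes of a member and of a cover. Then $c,t\ge2$ and $d:=ct-m\ge1$. There are exactly $m$ members $C_1,\dots,C_m$ of size $c$ and exactly $m$ covers $T_1,\dots,T_m$ of size $t$. Every element lies in $c$ of these members and in $t$ of these covers. They can be labeled so that their incidence matrices $M$ and $N$ satisfy*

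$$MN^\top=N^\top M=J+dI,$$

*where $J$ is the all-ones matrix.*

The triangle $\Delta_2$, often excluded from this statement, satisfies it with $c=t=2$. For an element $b$, put

$$K(b):=\{l: b\in C_l\},\qquad I(b):=\{l\in K(b): b\in T_l\}.$$

Facts (F1)–(F3) below are well known [9, 1]. Fact (F4) is the covering analogue of the unique colourings of minimally imperfect graphs [18].

**Proposition 5.** *In the setting of Theorem 4, the following hold.*

*(F1) $|C_i\cap T_j|$ equals $d+1$ if $i=j$, and equals $1$ otherwise.*

*(F2) If $a\ne b$, then $K(a)\ne K(b)$, and some $T_l$ contains $a$ but not $b$.*

*(F3) $|I(b)|=d+1$. The sets $T_l-b$, $l\in K(b)$, partition the elements other than $b$. For distinct $i,j\in I(b)$ we have $C_i\cap C_j=T_i\cap T_j=C_i\cap T_j=\{b\}$.*

*(F4) If a set $X$ with $b\notin X$ meets each $C_l$, $l\notin K(b)$, exactly once, then $X=T_l-b$ for some $l\in K(b)$.*

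*Proof.* (F1) is the first matrix equation. (F2) holds because $M$ and $N$ are non-singular and have constant column sums. The second equation says that the number of indices $l$ with $a\in T_l$ and $b\in C_l$ is $d+1$ if $a=b$, and is $1$ otherwise. Together with (F1) this gives (F3).

For (F4), the conditions on $X$ are $m-c$ independent equations in $m-1$ variables. Their solutions form an affine space of dimension $c-1$. The $c$ sets $T_l-b$, $l\in K(b)$, are disjoint non-empty solutions, so they span this space. The only $0,1$ affine combinations of disjoint non-empty sets are the sets themselves. $\square$

## 3 A restatement of the main theorems

A *marked digraph* is a pair $(H,\Gamma)$ with $\Gamma\subseteq H\subseteq A$. Arcs in $\Gamma$ are *active* and arcs in $H-\Gamma$ are *inactive*.

- A *cut* of $(H,\Gamma)$ is a minimal set $C\subseteq\Gamma$ such that $H-C$ does not connect.
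- A *tree* of $(H,\Gamma)$ is a minimal set $T\subseteq\Gamma$ such that $T\cup(H-\Gamma)$ connects.

The trees are the minimal covers of the cuts. The minors of the clutter of Steiner cuts are exactly the cut clutters of marked digraphs [1, Proposition 5].

A *$T$-path* is a path in $H$ whose active arcs all lie in $T$, and an *inactive path* is one with no active arc. We write $\delta^-(U)$ and $\delta^+(U)$ for the arcs of $H$ entering and leaving $U$. A set $U$ is *separating* if it contains a terminal but not $r$. If $U$ is separating and $\delta^-(U)\subseteq\Gamma$, then $\delta^-(U)$ contains a cut. Every cut has this form.

We first dispose of the clutters $\Delta_k$. This step works for all instances.

**Lemma 6.** *If the cut clutter of $(H,\Gamma)$ is $\Delta_k$ with $k\ge3$, then there are $H'\subseteq H$ and $\Gamma'\subsetneq\Gamma$ such that the cut clutter of $(H',\Gamma')$ is $\Delta_2$.*

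*Proof.* After relabeling $e_1,\dots,e_k$, we will find $H'\subseteq H$ such that $H'-e_1-e_2$ does not connect, but $H'-e$ connects for every $e\in\Gamma$. Then $\Gamma'=\{e_0,e_1,e_2\}$ works. Let $Z$ be the set of vertices reached from $r$ by inactive paths, and let $u$ be the tail of $e_0$.

*Case 1: $u\in Z$.* Let $W$ be the set of vertices not reached from $r$ by $\{e_0\}$-paths. Only $e_1,\dots,e_k$ can enter $W$. Their tails lie outside $W$, because each $\{e_0,e_i\}$ is a tree. Since $\{e_1,\dots,e_k\}$ is a tree, we can relabel so that the tail of $e_1$ is in $Z$ and the tail of $e_2$ is reached by an $\{e_1\}$-path.

Let $Y$ be the set of vertices of $W$ reached by an inactive path from the head of $e_1$ or of $e_2$. It contains all terminals of $W$, and there is at least one. Obtain $H'$ by deleting all arcs entering $Y$ except $e_1$ and $e_2$. Then $H'-e_1-e_2$ does not connect.

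No $\{e_0,e_1,e_2\}$-path from $r$ uses a deleted arc, since its vertices in $W$ all lie in $Y$. Hence $\{e_0,e_1\}$ and $\{e_0,e_2\}$ are still trees, and $\{e_1,e_2\}$-paths still reach all of $Y$. Any $\{e_1,\dots,e_k\}$-path can therefore be rerouted from its last vertex in $Y$, so $H'-e_0$ connects. Every other $e\in\Gamma$ is avoided by one of the two trees above.

*Case 2: $u\notin Z$.* Say that $e_i$ *feeds* a vertex if there is an inactive path from the head of $e_i$ to that vertex. For each $i\ge1$ the set $\{e_0,e_i\}$ is a tree, so $e_i$ has its tail in $Z$ and feeds $u$.

Let $X$ be the set of vertices that reach $u$ by an inactive path and are fed by at least two of $e_1,\dots,e_k$. Then $u\in X$ and $X\cap Z=\emptyset$. Let $Y$ be a strong component of the inactive subdigraph on $X$ that no inactive arc from $X-Y$ enters. We may assume that $e_1$ and $e_2$ feed $Y$.

For $i=1,2$, follow $e_i$ and then an inactive path to $Y$, and let $f_i$ be the first arc with head in $X$. This head lies in $Y$. Moreover, either $f_i=e_i$, or $f_i$ is inactive and $e_i$ is the only one of $e_1,\dots,e_k$ that feeds its tail. Let $Y'$ consist of $Y$ and the vertices of one inactive path from $Y$ to $u$. Obtain $H'$ by deleting all arcs entering $Y'$ except $f_1$ and $f_2$.

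In $H'$, every vertex of $Y'$ is reached both by an $\{e_1\}$-path and by an $\{e_2\}$-path. Rerouting from the last vertex in $Y'$ shows that $H'-e$ connects for every $e\in\Gamma$.

A path from $r$ to $u$ in $H'-e_1-e_2$ would leave $Z$ for the last time by some $e_l$ with $l\ge3$. Then $e_l$ would feed the tail of an inactive $f_1$ or $f_2$, which is impossible. So no path from $r$ in $H'-e_1-e_2$ uses $e_0$. As $\{e_0,e_1\}$ is a cut of $(H,\Gamma)$, the set $H'-e_1-e_2$ does not connect. $\square$

Fix a function $\omega:V\to\mathbb Z_+$, and let $\omega(\Gamma)$ be the sum of $\omega$ over the heads of the arcs in $\Gamma$. A marked digraph is *$\omega$-critical* if its cut clutter is mni and, subject to this, the triple $(\omega(\Gamma),|H|,|\Gamma|)$ is lexicographically smallest. One exists whenever $Q$ is not integral.

Taking minors does not increase the triple. Hence *every marked digraph with a smaller triple has an ideal cut clutter*. By Lemma 6, Theorem 4 applies to every $\omega$-critical marked digraph.

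In an instance without hubs, the shared vertices induce an acyclic subdigraph. Indeed, a directed cycle of shared vertices would contain a vertex of in-degree at least two and a vertex of out-degree at least two, and the former would be a hub. We can therefore choose $\omega^*:V\to\mathbb Z_+$ such that

- $\omega^*(v)=0$ if $v$ is not shared, and
- $\omega^*(u)>|A|\,\omega^*(v)$ for every arc $uv$ with $u$ shared.

**Theorem 7.** *(a) In an instance without hubs, every $\omega^*$-critical marked digraph has $c=2$.*

*(b) If $|R|=3$, then every $0$-critical marked digraph has $t=2$.*

*Proof of Theorems 1 and 2.* A non-singular $0,1$ matrix with two ones in each row and column is the incidence matrix of a disjoint union of odd cycles. So $c=2$ gives an odd hole $H$, and $t=2$ gives an odd antihole $H-\Gamma$. By Theorem 7, excluding the relevant obstruction makes $Q$ integral. In Theorem 1, (i) clearly implies (ii). It remains to show that both obstructions are genuine.

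Given an odd hole, consider the face of $Q$ on which $x$ vanishes outside $H$ and $x_{a_i}+x_{a_{i+1}}=1$ for all $i$. This face is non-empty, and every $x_{a_i}$ equals $\frac12$ on it. Minimize the other coordinates one after another. By induction, each minimum is $0$, $\frac12$ or $1$. The result is an extreme point violating (ii).

Given an odd antihole, a Steiner cut that avoids $H$ meets every pair $\{a_i,a_{i+1}\}$, so it contains at least $\frac{n+1}2$ of the arcs $a_i$. Let $x$ be $1$ on $H$, $\frac2{n+1}$ on each $a_i$, and $0$ elsewhere. Then $x\in Q$ and $\sum_i x_{a_i}<2$. Every Steiner tree within the support of $x$ contains at least two of the $a_i$, so $Q$ is not integral. $\square$

## 4 A proof of the restatement

Throughout this section $(H,\Gamma)$ is critical, and we use the notation of §2 for its cut clutter. Thus $C_1,\dots,C_m$ are its smallest cuts and $T_1,\dots,T_m$ are its smallest trees.

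### 4.1 Core sets

For $l\in[m]$, consider the terminals that cannot be reached from $r$ in $H-C_l$. Let $U_l$ be the set of vertices that can reach one of them in $H-C_l$. We call $U_l$ a *core set*. It has three immediate properties:

- its terminals are exactly the unreachable ones,
- $\delta^-(U_l)=C_l$, and
- every vertex of $U_l$ reaches a terminal by a path inside $U_l$.

**Lemma 8.** *If two core sets have a common terminal, then one contains the other.*

*Proof.* Let the sets be $U_i$ and $U_j$. The incidence vectors of $\delta^-(U_i\cap U_j)$ and $\delta^-(U_i\cup U_j)$ sum to at most those of $C_i$ and $C_j$. Both sets contain a cut, so both are cuts of size $c$ and equality holds. Since $M$ is non-singular, they are $C_i$ and $C_j$ in some order, say $\delta^-(U_i\cup U_j)=C_j$.

It follows that every terminal of $U_i$ lies in $U_j$, and that no arc goes from $U_i-U_j$ to $U_j$. Every vertex of $U_i$ reaches a terminal inside $U_i$, so $U_i\subseteq U_j$. $\square$

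An active arc $b$ is *simple* if the core sets $U_l$, $l\in K(b)$, form a chain.

**Lemma 9.** *If $b$ is simple, then there are $i,j\in I(b)$ with $U_i\subset U_j$. For such $i,j$, every arc $a\in(T_i\cap C_i)-b$ has its tail in $U_j-U_i$. Every $T_i$-path from $r$ to this tail uses $b$ and stays in $U_j$ afterwards.*

*Proof.* By (F3), $|I(b)|\ge2$ and $a\notin C_j$. The head of $a$ is in $U_j$, so its tail is too. Finally, $b$ is the only arc of $T_i$ entering $U_j$. $\square$

Such an arc $a$ exists by (F1), and such a path exists by the minimality of $T_i$.

**Lemma 10.** *Every core set $U_i$ is entered by an arc that enters no core set properly containing $U_i$. In particular, every minimal core set is entered by an arc that is not simple.*

*Proof.* By Lemma 8, the core sets properly containing $U_i$ form a chain. If the chain is empty, any arc of $C_i$ will do. Otherwise let $U_j$ be its smallest member. An arc of $C_i$ that enters some member of the chain also enters $U_j$, so any arc of $C_i-C_j$ will do.

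A simple arc entering a minimal core set enters a larger one, because $c\ge2$. This gives the second statement. $\square$

### 4.2 Part (a)

Assume that the instance has no hubs and that $(H,\Gamma)$ is $\omega^*$-critical. The next lemma is the exchange argument.

**Lemma 11.** *Let $b$ be an active arc with a shared head. Let $\Phi$ be a set of inactive arcs whose tails can be reached from the head of $b$ by paths of shared vertices. Put $\Gamma'=(\Gamma-b)\cup\Phi$. Suppose that $x\in\mathbb R_+^{\Gamma'}$ equals $\frac1c$ on $\Gamma-b$ and satisfies the cut inequalities of $(H,\Gamma')$. Then $x$ dominates a convex combination, with positive weights, of trees $Y$ of $(H,\Gamma')$ such that:*

*(1) if $C\subseteq\Gamma'$ contains a cut of $(H,\Gamma')$ and $x(C)=1$, then every $Y$ meets $C$ exactly once;*

*(2) every $Y$ satisfies $Y\cap\Gamma=T_l-b$ for some $l\in K(b)$, called its colour;*

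*(3) each colour in $K(b)$ has total weight $\frac1c$.*

*Proof.* We have $\omega^*(\Gamma')<\omega^*(\Gamma)$, so the cut clutter of $(H,\Gamma')$ is ideal. This gives the convex combination, and (1) follows at once. Applying (1) to the cuts $C_l$ with $l\notin K(b)$, we obtain (2) from (F4). Each of the $c$ colours has weight at most $\frac1c$, since $T_l-b\ne\emptyset$. This gives (3). $\square$

If $v$ is a terminal, let $\tau(v)=v$. If $v$ is a Steiner vertex leading to exactly one terminal, let $\tau(v)$ be that terminal. When $v$ is not shared, every path from $v$ to a terminal passes through $\tau(v)$.

**Lemma 12.** *If an active arc $b$ is not simple, then its head $v$ is shared and branched.*

*Proof.* If $v$ is not shared, then every core set entered by $b$ contains $\tau(v)$. By Lemma 8, $b$ is simple.

Suppose that $v$ is shared but not branched. Let $F$ be the set of vertices that reach $v$ by an inactive path of Steiner vertices. All vertices of $F$ are shared and have out-degree one. Hence $b$ enters $F$, and the only arc leaving $F$ is the arc $\gamma$ leaving $v$.

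If an inactive arc enters $F$, then its tail is a terminal, and this terminal lies in every core set entered by $b$. Again $b$ would be simple. So $B:=\delta^-(F)$ consists of active arcs.

A path from $r$ to a terminal that uses an arc of $B$ must continue through $\gamma$. Every tree lies in an arborescence whose leaves are terminals, so every tree contains at most one arc of $B$. Also, $\gamma$ is inactive, since otherwise every tree containing $b$ would contain $\gamma$, contrary to (F2).

We apply Lemma 11 with $\Phi=\{\gamma\}$ and $x_\gamma=|B|/c$. To check the cut inequalities, let $U$ be separating with $\delta^-(U)\subseteq\Gamma'$. If $\gamma\notin\delta^-(U)$, then $|\delta^-(U)|\ge c$. Otherwise

$$\delta^-(U\cup F)\subseteq(\delta^-(U)-\gamma)\cup B,$$

so $|\delta^-(U)-\gamma|+|B|\ge c$. In both cases the inequality holds.

By (F3), exactly $|B|+d$ of the trees $T_l$, $l\in K(b)$, meet $B$: there are $d+1$ that contain $b$, and one for each other arc of $B$. A tree $Y$ of any such colour $l$ contains $\gamma$. Otherwise its paths to the terminals would avoid $B$, and $T_l-B$ would contain a tree of $(H,\Gamma)$. By (3), $x_\gamma\ge(|B|+d)/c$, a contradiction. $\square$

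**Lemma 13.** *If an active arc $b$ is not simple, then $U_i\subset U_l$ for all $i\in I(b)$ and $l\in K(b)-I(b)$.*

*Proof.* Let $v$ be the head of $b$. Let $S$ be the set of vertices reached from $v$ by inactive paths of shared vertices. By Lemma 12 these vertices are all branched. As none is a hub, each has in-degree one, and so $\delta^-(S)=\{b\}$.

Put $\Phi=\delta^+(S)$. A tree containing an arc of $\Phi$ would also contain $b$, so by (F2) all arcs of $\Phi$ are inactive. Their heads are therefore not shared. We write $\tau(\varphi)$ for the value of $\tau$ at the head of $\varphi$.

**Claim 1.** *For each $\varphi\in\Phi$ there are an index $l(\varphi)\in K(b)$ and a separating set $W_\varphi$ such that*

$$\delta^-(W_\varphi)=C_{l(\varphi)}-b+\varphi,\qquad v\notin W_\varphi,\qquad \tau(\varphi)\in W_\varphi\cap U_{l(\varphi)}.$$

*Proof.* The cut clutter of $(H-\varphi,\Gamma)$ is ideal, and its trees have size at least $t$. By (W) it has a cut $C'$ with $|C'|<c$. Define $W_\varphi$ from $H-\varphi-C'$ as core sets are defined from $H-C_l$. Then $\varphi\in\delta^-(W_\varphi)\subseteq C'+\varphi$. The head of $\varphi$ reaches a terminal inside $W_\varphi$, so $\tau(\varphi)\in W_\varphi$.

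Now $\delta^-(W_\varphi\cup S)\subseteq C'+b$. Hence $b\notin C'$, equality holds, and $C'+b$ is a cut of size $c$. Call it $C_{l(\varphi)}$. Every arc of $C'$ enters $W_\varphi$. The tail of $b$ is outside $W_\varphi$ and $b$ does not enter $W_\varphi$, so $v\notin W_\varphi$. Finally, $\tau(\varphi)$ is unreachable in $H-C_{l(\varphi)}$, so it lies in $U_{l(\varphi)}$. $\diamond$

We apply Lemma 11 with $x=\frac1c\mathbf 1$ on $\Gamma'$. The cut inequalities hold because

$$\delta^-(U\cup S)\subseteq(\delta^-(U)-\Phi)+b$$

for every separating set $U$. Thus a set $\delta^-(U)\subseteq\Gamma'$ has at least $c$ arcs, whether or not it meets $\Phi$.

**Claim 2.** *We have $d=1$ and $l(\varphi)\in I(b)$ for all $\varphi\in\Phi$. If $I(b)=\{i,j\}$, then a tree of colour $j$ contains only arcs $\varphi\in\Phi$ with $l(\varphi)=i$.*

*Proof.* The set $\Phi$ is non-empty, since $b$ lies in a tree. Let $\varphi\in\Phi$ and $l=l(\varphi)$. By (1), a tree of colour $l$ meets $C_l-b+\varphi$ exactly once. But $|T_l\cap C_l|=d+1$. Hence $d=1$, $b\in T_l$, and no tree of colour $l$ contains $\varphi$. $\diamond$

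Let $I(b)=\{i,j\}$ and $l\in K(b)-I(b)$. Take a tree $Y$ of colour $j$, and a $Y$-path in $(H,\Gamma')$ from $r$ to a terminal of $U_l$. Since $T_j\cap C_l=\{b\}$, this path enters $U_l$ by $b$ and then stays in $U_l$. It leaves $S$ by some $\varphi\in\Phi$, and $l(\varphi)=i$ by Claim 2. So $\tau(\varphi)\in U_l\cap U_i$. By Lemma 8, one of these two sets contains the other.

Suppose that $U_l\subset U_i$. The set $U_l\cap W_\varphi$ contains $\tau(\varphi)$, so it is separating. The arc $b$ does not enter it, as $v\notin W_\varphi$. No arc of $C_i$ has its tail in $U_l$. Hence

$$\delta^-(U_l\cap W_\varphi)\subseteq C_l-b+\varphi .$$

By (1), every tree in the combination meets $C_l-b+\varphi$ exactly once. But $b\notin T_l$, so a tree of colour $l$ meets it at least twice. This contradiction shows that $U_i\subset U_l$. The same argument applies to $U_j$. $\square$

*Proof of Theorem 7(a).* Suppose that $c\ge3$, and let $U_i$ be a minimal core set. By Lemma 10, some $b\in C_i$ enters no larger core set, and $b$ is not simple. Lemma 13 and the minimality of $U_i$ force $i\in I(b)$. By Claim 2, $|I(b)|=2<c$, so there is an index $l\in K(b)-I(b)$. Then $b$ enters $U_l\supset U_i$, a contradiction. $\square$

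### 4.3 Part (b)

Assume that $R=\{r,s_1,s_2\}$ and that $(H,\Gamma)$ is $0$-critical. For $h=1,2$, the core sets containing $s_h$ form a chain $\mathcal U_h$, by Lemma 8. Let $k$ be the number of core sets containing both $s_1$ and $s_2$. These are the largest members of both chains.

Let $Z$ be the set of vertices reached from $r$ by inactive paths, and let $B=\delta^+(Z)\subseteq\Gamma$. No core set meets $Z$. Neither $s_1$ nor $s_2$ is in $Z$, since otherwise all active arcs would be simple, contrary to Lemma 10. Thus $|B|\ge c$.

A path from $r$ is *normal* if it is inactive inside $Z$ and never returns to $Z$ after leaving it. Every $T$-path from $r$ can be replaced by a normal $T$-path with the same end.

By Menger's theorem there is a family $\mathcal P_h$ of $c$ normal paths from $r$ to $s_h$, no two of which share an active arc. Each of these paths enters every member of $\mathcal U_h$ exactly once, and so never leaves it.

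**Claim 1.** *For every choice of $\mathcal P_1$ and $\mathcal P_2$, every arc of $H$ lies on one of the $2c$ paths.*

*Proof.* Deleting an unused arc would leave a non-ideal cut clutter, by (W). This contradicts the minimality of $|H|$. $\diamond$

**Claim 2.** *We have $k\le1$. There is a simple arc $b\in B$ that enters only members of $\mathcal U_1$. The family $\mathcal U_2-\mathcal U_1$ has a largest member $U'$, and:*

- *if $k=0$, then $\delta^-(U')=B-b$;*
- *if $k=1$, then $B$ is a cut of size $c$, and $\delta^-(U')=B-b+g$ for some $g\notin B$.*

*Proof.* An arc $e\in B$ enters exactly those core sets that contain its head. Let $p(e)$ be the number of these in $\mathcal U_1-\mathcal U_2$. Then $e$ enters the $p(e)$ largest members of $\mathcal U_1-\mathcal U_2$ and the $c-p(e)$ largest members of $\mathcal U_2$.

By (F2), $p$ is injective on $B$. Also $0\le p(e)\le\max\{0,c-k\}$. Since $|B|\ge c\ge2$, we get $k\le1$.

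If $|B|=c$, then $B$ is a cut of size $c$ whose core set contains both $s_1$ and $s_2$, so $k=1$. Hence $|B|=c+1-k$, and $p$ takes every value from $0$ to $c-k$. Let $b$ be the arc with $p(b)=c-k$. It enters no member of $\mathcal U_2-\mathcal U_1$, while every other arc of $B$ enters the largest one. $\diamond$

Suppose that $k=0$. All paths of $\mathcal P_2$ then lie in $Z\cup U'$. Lemma 9, applied to $b$, gives a path $\Pi$ that starts at the head of $b$, avoids $Z$, and leaves a member of $\mathcal U_1$. An arc by which it leaves is not on $\mathcal P_1$. By Claim 1 that arc is on $\mathcal P_2$, so its tail is in $U'$. But $\Pi$ starts outside $U'$, and every arc entering $U'$ has its tail in $Z$. This is a contradiction, so $k=1$.

A *link* is a path from the head of $b$ to the tail of $g$ that avoids $Z\cup U'$. One path of $\mathcal P_2$ traverses $b$, a link and $g$. Apart from this link, all paths of $\mathcal P_2$ lie in $Z\cup U'$. Any other link can be substituted for this one, so Claim 1 gives the following.

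**Claim 3.** *Let $L$ be a link, and let $\Pi$ be a path that avoids $Z$ and starts outside $U'$. If an arc $f$ of $\Pi$ leaves a member of $\mathcal U_1$, then either $f$ is on $L$, or $\Pi$ uses $g$ no later than $f$.*

Label the chain $\mathcal U_1$ as $U_1\supset U_2\supset\dots\supset U_q$, so that $C_1=B$. Let $P_1$ and $P_2$ be normal $T_1$-paths to $s_1$ and $s_2$. By minimality, $T_1$ is the set of their active arcs. Since $|T_1\cap B|=d+1$, we have $d=1$, and the two paths use different arcs of $B$. They share no vertex outside $Z$, since otherwise one of these two arcs could be dropped from $T_1$.

By (F1), every member of $\mathcal U_2-\mathcal U_1$ is entered by just one arc of $T_1$, and that arc is on $P_2$. So $P_1$ avoids $U'$. Similarly, $P_1$ enters each of $U_1,\dots,U_q$ exactly once. Its active arcs $e_1,\dots,e_n$, in order, therefore satisfy

$$e_1=b,\qquad q=nc,\qquad K(e_h)=\{(h-1)c+1,\dots,hc\}.$$

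We will show that $n=1$. By symmetry $P_2$ then has one active arc as well, and so $t=2$. Suppose that $n\ge2$.

**Claim 4.** *The tail of $g$ is in $U_{c+1}$, and some link lies inside $U_c$.*

*Proof.* The arc $e_n$ is simple. Take $i$, $j$ and $a$ for it as in Lemma 9, so that $c<j<i$. The only members of $\mathcal U_1$ that $a$ can enter are $U_{j+1},\dots,U_q$, and there are fewer than $c$ of them. Hence $a$ enters a member of $\mathcal U_2-\mathcal U_1$, and its head is in $U'$.

By the minimality of $T_i$, there is a normal $T_i$-path $P$ from $r$ whose last arc is $a$. It uses $e_n$ and stays in $U_j$ afterwards. By (F1), $P$ enters $U'$ only once. The head of $e_n$ is outside $U'$, so $P$ enters $U'$ after $e_n$, and therefore by $g$. Thus the tail of $g$ is in $U_j\subseteq U_{c+1}$.

The first active arc of $P$ does not enter $U'$, so it is $b$. The part of $P$ between $b$ and $g$ is a link. By (F1), $b$ is the only arc of $T_i$ entering $U_c$. As $P$ ends in $U_c$, this link lies inside $U_c$. $\diamond$

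*Proof of Theorem 7(b).* We have $I(b)=\{1,i\}$ for some $2\le i\le c$, and $T_i\cap T_1=\{b\}$ by (F3). Lemma 9 gives a $T_i$-path $\Pi$ that starts at the head of $b$, lies in $U_1$, and leaves $U_i$.

Apply Claim 3 to the first arc of $\Pi$ that leaves $U_i$, using the link of Claim 4. That link lies in $U_c\subseteq U_i$, so $\Pi$ uses $g$. Moreover, the part of $\Pi$ before $g$ lies in $U_i-U'$.

This part starts outside $U_{c+1}$ and ends inside it. So it enters $U_{c+1}$ by some arc $e\in T_i$. The head of $e$ is outside $U'$, so $K(e)$ consists of $c$ consecutive indices of the chain $\mathcal U_1$, including $c+1$.

We claim that $c\notin K(e)$. If $i=c$, this holds because the tail of $e$ is in $U_i$. If $i<c$, it holds because $T_i\cap C_c=\{b\}$.

Thus $K(e)=\{c+1,\dots,2c\}=K(e_2)$, and $e=e_2$ by (F2). This puts $e_2$ in $T_i\cap T_1=\{b\}$, a contradiction. $\square$

## 5 Concluding remarks

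We first show that the condition in Theorem 1 cannot be tested in polynomial time unless P = NP.

*Proof of Theorem 3.* These instances have no hubs, so an odd hole certifies non-integrality. The problem is therefore in coNP.

For hardness, let $G$ be a digraph with distinct vertices $p_1,q_1,p_2,q_2$. It is NP-complete to decide whether $G$ has vertex-disjoint paths from $p_1$ to $q_1$ and from $p_2$ to $q_2$ [14]. We may assume that no arc enters $p_1$ or $p_2$, that no arc leaves $q_1$ or $q_2$, and that every vertex can be reached from $p_1$ or $p_2$.

Add vertices $r,u,z$, the arc $b=uz$, and the arcs

$$rq_i,\quad q_ip_i,\quad q_iu,\quad zp_i\qquad(i=1,2).$$

Make every vertex except $z$ a terminal. We show that $Q$ is not integral if and only if the two paths exist.

Suppose that the paths exist. Let $H$ consist of the new arcs, the two paths, and a branching that attaches the remaining vertices of $G$ to the paths. Then $H$ with the arcs $rq_1,rq_2,b$ is an odd hole.

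Conversely, suppose that $Q$ is not integral, and let $(H,\Gamma)$ be $\omega^*$-critical. Then $c=2$. By Lemma 12, $b$ is the only arc that can fail to be simple. By Lemma 10, $b$ is active and not simple, and the two core sets $U_1,U_2$ that it enters are exactly the minimal core sets.

These two sets have no common terminal. Both contain $z$ and neither contains $u$. We may therefore label them so that $p_i\in U_i$. Write $C_i=\{b,a_i\}$. The arc $a_i$ is simple, so it enters a core set $U_i'\supset U_i$. Lemma 9 gives a $T_i$-path $\Pi_i$ inside $U_i'$ from the head of $a_i$ to $u$. Since $T_i\cap C_{3-i}=\{b\}$, the path $\Pi_i$ avoids $U_{3-i}$. Both $U_1'$ and $U_2'$ contain $u$, so by symmetry we may assume that $U_1'\subseteq U_2'$.

We claim that $q_i\in U_i'$ implies $q_i\in U_i$. The arc $q_ip_i$ is in $H$, since otherwise $\{b\}$ would be a cut. If $q_i\notin U_i$, then this arc is $a_i$. As $a_i$ enters $U_i'$, we get $q_i\notin U_i'$.

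The vertex before $u$ on $\Pi_1$ lies in $U_2'-U_2$, so it is not $q_2$. Hence it is $q_1$, and $q_1\in U_1$. The path $\Pi_2$ avoids $U_1$, so it passes through $q_2$, and $q_2\in U_2$.

Now a $T_{3-i}$-path from $r$ to $q_i$ enters $U_i$ by $b$ and stays in $U_i$. It therefore contains a path of $G$ from $p_i$ to $q_i$ inside $U_i$. These two paths are vertex-disjoint. $\square$

Finally, we show that the hypothesis of Theorem 1 cannot be dropped, even for quasi-bipartite instances.

**Proposition 14.** *Consider the instance with terminals $r,s_1,s_2,w_1,w_2$, Steiner vertices $v,z$, and arcs*

$$rv,\qquad rs_i,\quad vw_i,\quad s_iw_i,\quad w_iz,\quad zs_i\qquad(i=1,2).$$

*Its only hub is $z$. It has no odd hole, and $Q$ is not integral.*

*Proof.* The set $\{vw_i,\ s_iw_i,\ zs_i : i=1,2\}$ with the cyclic sequence $rv,\ w_1z,\ rs_1,\ rs_2,\ w_2z$ is an odd antihole. So $Q$ is not integral.

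Suppose that there is an odd hole $H$. Give capacity $1$ to its arcs $a_i$, capacity $2$ to its other arcs, and capacity $0$ to the arcs outside $H$. Every Steiner cut then has capacity at least $2$. We will find two Steiner trees that together respect the capacities. Each would contain exactly one arc of every pair $\{a_i,a_{i+1}\}$, which is impossible for odd $n$.

If $rs_i$ has capacity $2$, we may discard $zs_i$. If the capacity entering $z$ is at least $2$, we may treat $z$ as a terminal. If it is at most $1$, we may delete $z$ or replace it by a single arc, unless it is exactly $1$ and both arcs leaving $z$ remain.

Outside this exceptional case, only $v$ is left to consider. If $rv$ has capacity $0$, delete $v$, and if it has capacity $2$, treat $v$ as a terminal. Edmonds' disjoint branchings theorem [12] then gives the two trees. If $rv$ has capacity $1$, delete $v$ and apply the same theorem with the root sets $\{r\}$ and $\{r\}\cup\{w_i: vw_i\in H\}$.

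In the exceptional case we may assume that $w_1z\in H$. The sets $\{s_i,z\}$ show that both arcs $rs_i$ are in $H$, and each has capacity $1$. The sets $\{s_1,w_1,z\}$ and $\{s_1,w_1,z,v\}$ show that $vw_1$ and $rv$ are in $H$. Start with the two arc sets

$$\{rv,\ vw_1,\ w_1z,\ zs_1,\ zs_2\}\qquad\text{and}\qquad\{rs_1,\ rs_2\}.$$

Add $w_1$ to the second by $s_1w_1$ if this arc is in $H$. Otherwise $rv$ and $vw_1$ have capacity $2$, and we use them.

It remains to add $w_2$ to both. If $s_2w_2$ has capacity $2$, use it twice. If it has capacity $1$, use it for the second tree and use $vw_2$ for the first. If it has capacity $0$, then $rv$ and $vw_2$ have capacity $2$, and both trees use them. $\square$

The minimal obstructions for instances with hubs and more than three terminals remain to be determined. We also do not know whether, in the two classes treated here, integrality of $Q$ implies that its defining system is totally dual integral.
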